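# A short proof of the uniform Glivenko-Cantelli theorem for weighted Kolmogorov metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krätschmer, Schied and Zähle based their robustness theory for tail-dependent statistical functionals on a uniform Glivenko-Cantelli theorem. It concerns real i.i.d. observations, the Kolmogorov metric with a u-shaped weight $\phi$, and all laws $\mu$ with $\int\phi^p\,d\mu\le\kappa$, where $p>1$. The purpose of this article is to prove their theorem in full generality from two elementary deterministic inequalities and the variance of the binomial distribution. No limit theorem or maximal inequality is used, and the required sample size is explicit. We also give a short proof of the accompanying Hampel theorem, and we recover Zähle's extension to uniformly strongly mixing observations with uniformly $\phi$-integrating marginals.

*Key words:* qualitative robustness, Hampel's theorem, uniform Glivenko-Cantelli theorem, weighted Kolmogorov metric, Cramér-von Mises statistic

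## 1 Introduction

Let $X_1,X_2,\ldots$ be independent real observations with law $\mu$ and distribution function (df) $F$. Write $\hat m_n$ for the empirical measure of the first $n$ of them, and $\hat F_n$ for its df. A statistical functional $T$ is qualitatively robust if, for large $n$, the law of $T(\hat m_n)$ reacts little to a small perturbation of $\mu$. To accommodate functionals such as the mean, Krätschmer, Schied and Zähle [4] measure the perturbation in a metric that is sensitive to the tails,

$$d_{(\phi)}(\mu,\nu):=\sup_{x\in\mathbb R}\phi(x)\,|F_\mu(x)-F_\nu(x)|. \tag{1}$$

Here $F_\mu$ is the df of $\mu$, and $\phi:\mathbb R\to[1,\infty)$ is *u-shaped*: it is continuous, nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$.

The central result of [4] is its Theorem 3.1. For $p>1$ and $\kappa>0$, it says that $d_{(\phi)}(\hat m_n,\mu)\to0$ in probability, uniformly over all $\mu$ with $\int\phi^p\,d\mu\le\kappa$. An abstract Hampel theorem [4, Theorem 2.4] converts this into a criterion for robustness.

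The proof of the uniform convergence in [4] uses two martingales and Slud's extension of the Birnbaum-Marshall inequality. It then differentiates a binomial sum and applies the central limit theorem to obtain an $L^q$-estimate for the derivative. Zähle [12] later proved a more general theorem by means of function brackets and a uniform weak law of large numbers. Other possible routes are discussed in Section 3.1.

Our proof consists of the two pathwise inequalities

$$d_{(\phi)}(\hat m_n,\mu)^p\le\|\hat F_n-F\|_\infty^{p-1}\int\phi^p\,d(\hat m_n+\mu) \tag{2}$$

and

$$\|\hat F_n-F\|_\infty^3\le3\int_0^1(\hat G_n(t)-t)^2\,dt, \tag{3}$$

where $\hat G_n$ is the empirical df of a uniform sample with $\hat F_n=\hat G_n\circ F$. The first removes the weight and follows from the monotonicity of $\phi$ on the two half-lines. The second removes the supremum and follows from the monotonicity of $\hat G_n$. The integral in (2) has mean at most $2\kappa$, and the integral in (3) has mean $1/(6n)$. The inequalities of Hölder and Markov then give the theorem. There is no truncation level or partition to choose, and the classical Glivenko-Cantelli theorem is not needed.

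Both inequalities are of a familiar kind. Passing from uniform to nonuniform bounds on dfs by means of moments is a classical device in normal approximation; see [8, Chapter V]. Inequality (3) is the triangle argument behind LeVeque's inequality in discrepancy theory; see [6] and [5, Chapter 2]. Our contribution is the observation that these two estimates alone prove the theorem. We have not found this argument in the literature.

Section 2 contains the Hampel theorem, and Section 3 contains the uniform Glivenko-Cantelli theorem and its consequences. Up to Corollary 3.3, the numbering agrees with that of [4]. The theorems are proved in the Appendix, where Section A.2 gives the whole proof of the main theorem.

## 2 Robustness and Hampel's criterion

We recall the setting of [4]. Let $\mathcal M$ be a set of Borel probability measures on $\mathbb R^k$ that contains the set $\mathcal E$ of all empirical measures, and let $d$ be a metric on $\mathcal M$. Let $T$ map $\mathcal M$ into a complete separable metric space $(\mathbf T,d_{\mathbf T})$. We realize the observations as coordinates on $(\mathbb R^k)^{\mathbb N}$ and take $\hat T_n:=T(\hat m_n)$ and $d(\nu,\hat m_n)$, $\nu\in\mathcal M$, to be measurable. Laws on $\mathbf T$ are compared in the Prohorov metric

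$$d'_{\rm Proh}(P,P'):=\inf\{\varepsilon>0:\ P(A)\le P'(A^\varepsilon)+\varepsilon\text{ for all Borel sets }A\},$$

where $A^\varepsilon$ consists of the points at distance at most $\varepsilon$ from $A$. Fix $\mathcal M_0\subset\mathcal M$ and $\mu\in\mathcal M_0$.

**Definition 2.1 (Qualitative $\mathcal M_0$-robustness)** *We call $(\hat T_n)$ qualitatively $\mathcal M_0$-robust at $\mu$ w.r.t. $(d,d'_{\rm Proh})$ if each $\varepsilon>0$ admits $\delta>0$ and $n_0\in\mathbb N$ with*

$$\nu\in\mathcal M_0,\quad d(\mu,\nu)\le\delta,\quad n\ge n_0\quad\Longrightarrow\quad d'_{\rm Proh}(\mu^{\mathbb N}\circ\hat T_n^{-1},\nu^{\mathbb N}\circ\hat T_n^{-1})\le\varepsilon.$$

**Definition 2.2 ($\mathcal E$-continuity)** *We call $T$ $\mathcal E$-continuous at $\mu$ if each $\varepsilon>0$ admits $\delta>0$ such that $d_{\mathbf T}(T(\mu),T(\rho))\le\varepsilon$ whenever $\rho\in\mathcal E$ and $d(\mu,\rho)\le\delta$.*

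**Definition 2.3 (UGC property)** *The space $(\mathcal M_0,d)$ has the uniform Glivenko-Cantelli (UGC) property if*

$$\lim_{n\to\infty}\sup_{\nu\in\mathcal M_0}\nu^{\mathbb N}[d(\nu,\hat m_n)\ge\delta]=0\qquad\text{for each }\delta>0.$$

**Theorem 2.4 (Hampel's theorem, as extended in [4])** *If $(\mathcal M_0,d)$ has the UGC property and $T$ is $\mathcal E$-continuous at $\mu\in\mathcal M_0$, then $(\hat T_n)$ is qualitatively $\mathcal M_0$-robust at $\mu$ w.r.t. $(d,d'_{\rm Proh})$.*

Section A.1 gives the proof. It is the classical argument of [2,3,4], with a direct comparison of the two laws in place of Strassen's theorem.

## 3 The UGC property for weighted metrics

### 3.1 Earlier results

For $\phi\equiv1$, the UGC property is a consequence of the Dvoretzky-Kiefer-Wolfowitz inequality [1]. For general $\phi$, the closest work after [4] is [12, Theorem 3.1], to which we return in Section 3.4. Weighted strong laws for a fixed $\mu$ are given in [11].

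Theorem 3.1 below can also be deduced from general results on empirical processes. One may apply the uniform entropy criterion [9, Theorem 2.8.1] to weighted indicators of half-lines. Alternatively, one may pass to uniform observations and quote a weighted limit theorem for $\hat G_n$, as in Wellner [10] or Mason [7]. In both deductions the control of the weighted supremum is supplied by the quoted theorem. We use none of these results.

### 3.2 The weighted Kolmogorov metric

For a u-shaped function $\phi$, formula (1) defines a metric on the set $\mathcal M_1^{(\phi)}(\mathbb R)$ of all probability measures $\mu$ with $d_{(\phi)}(\mu,\delta_0)<\infty$. Let $\mathcal M_{1,\kappa}^{\phi^p}(\mathbb R)$ consist of the probability measures with $\int\phi^p\,d\mu\le\kappa$. For $p>1$ it is a subset of $\mathcal M_1^{(\phi)}(\mathbb R)$, by (A.1) below.

**Theorem 3.1 (Uniform Glivenko-Cantelli w.r.t. $d_{(\phi)}$)** *Let $\phi$ be u-shaped, $p>1$ and $\kappa>0$. On any probability space, let $X_1,X_2,\ldots$ be i.i.d. with law $\mu\in\mathcal M_{1,\kappa}^{\phi^p}(\mathbb R)$. Then*

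$$\mathbb E[d_{(\phi)}(\hat m_n,\mu)]\le(2\kappa)^{1/p}(2n)^{-(p-1)/(3p)},\qquad n\in\mathbb N. \tag{4}$$

*Consequently, for all $\delta,\varepsilon>0$,*

$$\mathbb P[d_{(\phi)}(\hat m_n,\mu)\ge\delta]\le\varepsilon\qquad\text{whenever}\qquad n\ge\frac12\Big(\frac{2\kappa}{(\varepsilon\delta)^p}\Big)^{3/(p-1)}. \tag{5}$$

We prove this in Section A.2. The threshold in (5) depends only on $p,\kappa,\delta,\varepsilon$, so the statement contains [4, Theorem 3.1]. We do not claim that the rate in (4) is optimal. Together with Theorem 2.4, it gives the robustness criterion of [4].

**Corollary 3.2** *Let $\phi$ be u-shaped, $p>1$ and $\kappa>0$. In the setting of Section 2, take $k=1$, $d=d_{(\phi)}$ and $\mathcal M_0=\mathcal M_{1,\kappa}^{\phi^p}(\mathbb R)\subset\mathcal M\subset\mathcal M_1^{(\phi)}(\mathbb R)$. Then $(\hat T_n)$ is qualitatively $\mathcal M_0$-robust w.r.t. $(d_{(\phi)},d'_{\rm Proh})$ at every $\mu\in\mathcal M_0$ at which $T$ is $\mathcal E$-continuous.*

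### 3.3 The Wasserstein metric

Put $\phi_\lambda(x):=(1+|x|)^\lambda$ and $d_{W_1}(\mu,\nu):=\int|F_\mu(x)-F_\nu(x)|\,dx$. The following corollary and its derivation are from [4].

**Corollary 3.3 (Uniform Glivenko-Cantelli w.r.t. $d_{W_1}$)** *If $\lambda>1$ and $\kappa>0$, then $(\mathcal M_{1,\kappa}^{\phi_\lambda}(\mathbb R),d_{W_1})$ has the UGC property.*

**Proof** For $1<\lambda'<\lambda$ we have $d_{W_1}\le\frac{2}{\lambda'-1}\,d_{(\phi_{\lambda'})}$. Apply Theorem 3.1 with $\phi=\phi_{\lambda'}$ and $p=\lambda/\lambda'$. □

**Remark 3.4** We do not treat the results of [4, Section 3.4] on $\psi$-weak topologies. They invoke, in addition, the UGC property of the Prohorov metric on the set of all probability measures, and this property requires a restriction on the class of laws. Indeed, if $\mu$ is uniform on $\{1,\ldots,2n\}$, then the support points missed by a sample of size $n$ have mass at least $1/2$. The Prohorov distance between $\mu$ and $\hat m_n$ is therefore at least $1/2$. This does not affect any of the results above. ◇

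### 3.4 Dependent observations

The proof of Theorem 3.1 needs independence only to evaluate a variance. A small variation of it gives the following bound, which is proved in Section A.3.

**Theorem 3.5 (A bound under arbitrary dependence)** *Let $\phi$ be u-shaped, and let $X_1,\ldots,X_n$ be real random variables with common law $\mu$, where $\int\phi\,d\mu<\infty$. Put $v_n:=\sup_x{\rm Var}(\hat F_n(x))$. Then, for every $K>0$,*

$$\mathbb E[d_{(\phi)}(\hat m_n,\mu)]\le K(6v_n)^{1/3}+2\int_{\{\phi\ge K\}}\phi\,d\mu. \tag{6}$$

**Example 3.6** *(Strong mixing)* Consider a class of identically distributed sequences whose strong mixing coefficients are bounded by a common sequence $\alpha(j)\to0$. Suppose that their marginals are uniformly $\phi$-integrating, which means that the integral in (6) tends to zero uniformly as $K\to\infty$.

By the definition of the mixing coefficients, the covariance of $\mathbb 1_{\{X_i\le x\}}$ and $\mathbb 1_{\{X_{i+j}\le x\}}$ is at most $\alpha(j)$. Hence

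$$v_n\le\frac1{4n}+\frac2n\sum_{j=1}^{n-1}\alpha(j)\longrightarrow0.$$

Letting first $n\to\infty$ and then $K\to\infty$ in (6), we see that $d_{(\phi)}(\hat m_n,\mu)\to0$ in mean, uniformly over the class. This recovers [12, Theorem 3.1] without brackets and without Rio's maximal inequality. ◇

## A Proofs of the theorems

### A.1 Proof of Theorem 2.4

Given $\varepsilon>0$, let $B$ be the closed ball of radius $\varepsilon/2$ around $T(\mu)$. Choose $\delta>0$ such that $T(\rho)\in B$ for all $\rho\in\mathcal E$ with $d(\mu,\rho)\le2\delta$. Then choose $n_0$ such that $\nu^{\mathbb N}[d(\nu,\hat m_n)\ge\delta]\le\varepsilon$ for all $\nu\in\mathcal M_0$ and $n\ge n_0$.

Fix $n\ge n_0$ and write $P_\nu:=\nu^{\mathbb N}\circ\hat T_n^{-1}$. By the triangle inequality, $P_\nu(B)\ge1-\varepsilon$ for every $\nu\in\mathcal M_0$ with $d(\mu,\nu)\le\delta$, including $\nu=\mu$. Take such a $\nu$ and a Borel set $A$. If $A$ misses $B$, then $P_\mu(A)\le\varepsilon$. If $A$ meets $B$, then $B\subset A^\varepsilon$, so $P_\nu(A^\varepsilon)+\varepsilon\ge1$. In both cases $P_\mu(A)\le P_\nu(A^\varepsilon)+\varepsilon$. □

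### A.2 Proof of Theorem 3.1

Put

$$\Delta:=\|\hat F_n-F\|_\infty,\qquad S:=\int\phi^p\,d(\hat m_n+\mu),$$

so that $\mathbb E[S]\le2\kappa$. By right-continuity, the suprema defining $\Delta$ and $d_{(\phi)}(\hat m_n,\mu)$ may be taken over $\mathbb Q$. Both are thus Borel functions of the sample.

*Step 1: removing the weight.* We have $\phi\ge\phi(x)$ on $(-\infty,x]$ if $x\le0$, and on $(x,\infty)$ if $x>0$. So every probability measure $\nu$ satisfies

$$\phi(x)^pF_\nu(x)\le\int\phi^p\,d\nu\quad(x\le0),\qquad\phi(x)^p(1-F_\nu(x))\le\int\phi^p\,d\nu\quad(x>0). \tag{A.1}$$

Taking $\nu=\hat m_n$ and $\nu=\mu$ gives $\phi^p|\hat F_n-F|\le S$ on $\mathbb R$. Multiplying by $|\hat F_n-F|^{p-1}\le\Delta^{p-1}$, we obtain

$$d_{(\phi)}(\hat m_n,\mu)^p\le S\,\Delta^{p-1}. \tag{A.2}$$

*Step 2: removing the supremum.* The law of $\Delta$ depends only on $\mu$ and $n$. To estimate it we may therefore take $X_i=F^\leftarrow(U_i)$, where the $U_i$ are i.i.d. uniform on $(0,1)$ and $F^\leftarrow(t):=\inf\{x:F(x)\ge t\}$. Since $F^\leftarrow(t)\le x$ if and only if $t\le F(x)$, the empirical df $\hat G_n$ of the $U_i$ satisfies $\hat F_n=\hat G_n\circ F$.

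Fix $x$, and put $a:=F(x)$ and $b:=\hat F_n(x)=\hat G_n(a)$. If $a<t<b$, then $\hat G_n(t)\ge b>t$. If $b<t<a$, then $\hat G_n(t)\le b<t$. Thus $|\hat G_n(t)-t|\ge|b-t|$ for all $t$ between $a$ and $b$, and

$$\frac{|b-a|^3}{3}=\Big|\int_a^b(b-t)^2\,dt\Big|\le\int_0^1(\hat G_n(t)-t)^2\,dt.$$

The right-hand side does not depend on $x$, which proves (3). As $n\hat G_n(t)$ is binomial with parameters $n$ and $t$,

$$\mathbb E[\Delta]^3\le\mathbb E[\Delta^3]\le3\int_0^1\frac{t(1-t)}n\,dt=\frac1{2n}. \tag{A.3}$$

*Step 3: conclusion.* By (A.2), Hölder's inequality and (A.3),

$$\mathbb E[d_{(\phi)}(\hat m_n,\mu)]\le\mathbb E[S]^{1/p}\,\mathbb E[\Delta]^{(p-1)/p}\le(2\kappa)^{1/p}(2n)^{-(p-1)/(3p)}.$$

This is (4). For $n$ as in (5) the bound is at most $\varepsilon\delta$, and Markov's inequality gives (5). □

### A.3 Proof of Theorem 3.5

Write $D:=\hat F_n-F$ and $Q:=F^\leftarrow$, and note that $F(Q(t)-)\le t\le F(Q(t))$ for $0<t<1$. We repeat Step 2 without transforming the sample. Fix $x$, and put $a:=F(x)$ and $b:=\hat F_n(x)$. If $a<t<b$, then $Q(t)>x$, so $D(Q(t)-)\ge b-t$. If $b<t<a$, then $Q(t)\le x$, so $-D(Q(t))\ge t-b$. Squaring and integrating as before, we get

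$$\|D\|_\infty^3\le3\int_0^1\big(D(Q(t)-)^2+D(Q(t))^2\big)\,dt.$$

For every $y$ we have $\mathbb E[D(y)^2]\le v_n$, and hence $\mathbb E[D(y-)^2]\le v_n$ by bounded convergence. Therefore $\mathbb E[\|D\|_\infty]\le(6v_n)^{1/3}$.

The function $g:=\phi\,\mathbb 1_{\{\phi\ge K\}}$ is nonnegative and has the same monotonicity properties as $\phi$. So (A.1) holds with $g$ in place of $\phi^p$, which gives $g|D|\le\int g\,d(\hat m_n+\mu)$. Since $\phi\le K+g$,

$$d_{(\phi)}(\hat m_n,\mu)\le K\|D\|_\infty+\int g\,d(\hat m_n+\mu).$$

Taking expectations gives (6). □
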